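\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\sign}{sign}
\newcommand{\tgo}{t_{\mathrm{go}}}
\newcommand{\tgoi}{t_{\mathrm{go}_i}}
\newcommand{\vT}{v_{\mathrm T}}
\newcommand{\aT}{a_{\mathrm T}}
\newcommand{\lam}{\underline{\lambda}}

\title{A Short Proof of Predefined-time Consensus in Time-to-go\\ over Connected Fixed and Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the predefined-time consensus theorems of Sinha and Kumar for fixed and switching connected undirected networks, valid as long as their commands are nonsingular. Earlier proofs establish convexity of the dissipation and then combine Jensen's inequality, a comparison of norms and a stability theorem. We use instead the fact that the $j$th largest term of a nonnegative sum is at most $1/j$ times the sum. For switching networks this proves the stated gain condition, with unequal gains allowed, and improves its edge count to a harmonic number. For fixed networks, one further inequality covers every gain exponent to which the original argument applies. The printed statements need corrections to the feedback signs, the disturbance bounds and the range of that exponent, as two-agent examples show. We prove the corrected statements. Simultaneous capture follows under the continuation and exact-estimation premises of the original work.
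\end{abstract}

\section{Introduction}\label{sec:intro}
Vehicles that agree on their time-to-go reach a common target together. The agreement has to come before the arrival, so the central question is how long consensus takes. Linear protocols converge only asymptotically \cite{OM}. Fractional-power protocols converge in a finite time that depends on the initial state \cite{WX}. Fixed-time designs remove this dependence from the bound \cite{Polyakov,LLC}, and the predefined-time protocols of Aldana-L\'opez et al.\ \cite{A19,A20} make the bound a parameter of the feedback.

Sinha and Kumar \cite{SK} applied the latter protocols to cooperative target capture. Their main result asserts agreement in time-to-go by a prescribed time $T_s$ against a maneuvering target. It has a fixed-network form \cite[Theorem~1]{SK} and a switching-network form \cite[Theorem~5]{SK}, from which the cases of constant speed and stationary targets follow.

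The simplest proofs known to us are those of \cite{A19,A20}, which \cite{SK} follows. For a feedback nonlinearity $f$, a Lyapunov function dissipates at a rate governed by a sum $\sum_j z_jf(z_j)$. One proves that $sf(s)$ is convex, applies Jensen's inequality, passes from the $1$-norm of $z$ to its $2$-norm, and rescales the Lyapunov function to fit a predefined-time stability theorem. In this paper we sort the terms of the sum instead. The approach has the following features.
\begin{itemize}
\item One lemma, proved in a few lines, serves both protocols. It asks that $f$ be nondecreasing with integrable reciprocal, and needs no convexity or outside stability theorem.
\item For switching among connected graphs, it gives the gain condition stated in \cite{SK}, with the \emph{smallest} edge count and with unequal gains. The earlier argument has a gap at each of these two points (Section~\ref{sec:compare}). In fact the edge count, which is at least $n-1$ for $n$ agents, can be replaced by a harmonic number of order $\log n$.
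\item For a fixed connected graph, the gain in \cite{SK} involves an exponent $d\ge1$ and the feedback a parameter $c\in(0,1]$. The lemma immediately gives $d=1$, the case established in \cite{A20}. A single use of Jensen's inequality extends this to $d\le2-c/2$, whereas the argument of \cite{SK} requires $d\le2-c$.
\end{itemize}

The theorems of \cite{SK} are false as literally printed, and we make three corrections. The feedback must be odd and attractive, as the proofs in \cite{SK} assume. The disturbance bound must include a factor $\sec\delta_i$ and, for switching networks, use the Euclidean norm as in \cite{A19}. Finally, $d$ cannot be arbitrary, since the assertion fails for $d>2$. The auxiliary fixed-time statements \cite[Theorems~3 and~4]{SK} are not needed and are not treated here.

Section~\ref{sec:background} sets up the problem and proves the lemma. Sections~\ref{sec:fixed} and~\ref{sec:switching} treat fixed and switching networks. Section~\ref{sec:examples} justifies the corrections and compares the proofs, and Section~\ref{sec:conclusion} concludes.

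\section{Background and Problem Formulation}\label{sec:background}

\subsection{Kinematics of the Engagement}
The model, the commands and their reduction to integrators are those of \cite{SK}. We take the commands in the compact forms used in the proofs there, and include the calculation for completeness.

There are $n\ge2$ interceptors, with constant speeds $v_i$ greater than the target's speed $\vT$. Let $r_i$, $\theta_i$, $\gamma_i$ and $a_i$ be the range, line-of-sight angle, heading and lateral acceleration. Put $\delta_i=\gamma_i-\theta_i$, $\varphi_i=\gamma_{\mathrm T}-\theta_i$ and $\Delta_i=v_i^2-\vT^2$. Then
\[
\dot r_i=\vT\cos\varphi_i-v_i\cos\delta_i,\qquad
r_i\dot\theta_i=\vT\sin\varphi_i-v_i\sin\delta_i,\qquad
v_i\dot\gamma_i=a_i,\qquad \vT\dot\gamma_{\mathrm T}=\aT .
\]
Write $\xi_i=\tgoi+t-T_f$, where $T_f$ is any constant. \emph{Agreement} means $\xi_1=\dots=\xi_n$, that is, equality of the times-to-go.

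For a mobile target, with $\hat a_{\mathrm T_i}$ an estimate of $\aT$ and $U_i$ a consensus input, take
\begin{equation}\label{eq:mobile}
\tgoi=\frac{r_i\,[v_i+\vT\cos(\varphi_i+\delta_i)]}{\Delta_i\cos\delta_i},\qquad
\frac{a_i}{v_i}=\dot\theta_i-\frac{\Delta_i\cos^2\delta_i}{r_i^2\dot\theta_i}\,U_i
-\frac{\sin(\varphi_i+\delta_i)\cos\delta_i}{r_i\dot\theta_i}\,\hat a_{\mathrm T_i}.
\end{equation}
When $U_i=0$, this is deviated pursuit with compensation for the target's maneuver. Drop the index $i$. The partial derivatives of $\Delta\tgo$ in $\delta$ and $\varphi$ are $-r^2\dot\theta\sec^2\delta$ and $-r\vT\sin(\varphi+\delta)\sec\delta$, and the kinematics gives
$\dot r\,[v+\vT\cos(\varphi+\delta)]+r\dot\theta\,\vT\sin(\varphi+\delta)=-\Delta\cos\delta$. By the chain rule,
\[
\Delta\dot\xi=-r^2\dot\theta\sec^2\delta\,(a/v-\dot\theta)-r\sin(\varphi+\delta)\sec\delta\;\aT .
\]
Substituting the command yields
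\begin{equation}\label{eq:int}
\dot\xi_i=U_i+w_i,\qquad
w_i=-\frac{r_i\sin(\varphi_i+\delta_i)}{\Delta_i\cos\delta_i}\,(\aT-\hat a_{\mathrm T_i}).
\end{equation}

For a stationary target, with $K_i=4N_i-2$ and $N_i\ge3$, take
\begin{equation}\label{eq:stationary}
\tgoi=\frac{r_i}{v_i}\Big(1+\frac{\sin^2\delta_i}{K_i}\Big),\qquad
a_i=\frac{v_i^2K_i}{r_i\sin2\delta_i}\Big[U_i-1+\cos\delta_i\Big(1-\frac{\sin^2\delta_i}{K_i}\Big)\Big].
\end{equation}
Differentiation gives $\dot\xi=1-\cos\delta\,(1-\sin^2\delta/K)+ar\sin2\delta/(v^2K)$, so that $\dot\xi_i=U_i$. In this case we set $w=0$.

\subsection{Graph Theory}
All graphs are simple, undirected and connected, with vertex set $\{1,\dots,n\}$. We denote the neighbors of $i$ by $\mathcal N_i$, the Laplacian by $\mathcal L$, and its smallest positive eigenvalue by $\lambda_2$. The form $\xi^\top\mathcal L\xi$ is the sum of $(\xi_i-\xi_j)^2$ over the edges, so it vanishes exactly at agreement. Diagonalizing $\mathcal L$ shows that
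\begin{equation}\label{eq:gap}
\lambda_2\min_{b\in\mathbb R}\sum_i(\xi_i-b)^2\le\xi^\top\mathcal L\xi,
\qquad
\lambda_2\,\xi^\top\mathcal L\xi\le\|\mathcal L\xi\|_2^2 .
\end{equation}

\subsection{A Bound on the Settling Time}
Write $H_\ell=1+\frac12+\dots+\frac1\ell$ and $I(f)=\int_0^\infty ds/f(s)$.

\begin{lemma}\label{lem:sort}
Let $f:(0,\infty)\to(0,\infty)$ be $C^1$ and nondecreasing, with $I(f)<\infty$. Put $\Omega(s)=sf(s)$ and $\Omega(0)=0$. Let $\kappa>0$, and let $V\ge0$ be locally absolutely continuous on $[0,t_*)$. Suppose that at almost every time there are numbers $z_1,\dots,z_\ell\ge0$, with $\ell$ fixed, such that
\[
2V\le\sum_{j=1}^\ell z_j^2,\qquad \dot V\le-\kappa\sum_{j=1}^\ell\Omega(z_j).
\]
Then $V(t)=0$ whenever $H_\ell I(f)/\kappa\le t<t_*$.
\end{lemma}

\begin{proof}
Both $\Omega$ and $R(y)=\frac12\sum_{j=1}^\ell\big(\Omega^{-1}(y/j)\big)^2$ are increasing bijections of $[0,\infty)$. Arrange the $z_j$ in decreasing order and let $D=\sum_j\Omega(z_j)$. Then $j\,\Omega(z_j)\le D$ for every $j$. Hence $V\le R(D)$, and so $\dot V\le-\kappa R^{-1}(V)$. If $V(t)>0$, then $V>0$ on $[0,t]$, and separating variables gives
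\[
\kappa t<\int_0^\infty\frac{du}{R^{-1}(u)}
=\int_0^\infty\frac{R'(y)}{y}\,dy
=\sum_{j=1}^\ell\int_0^\infty\frac{s\,ds}{j\,\Omega(s)}
=H_\ell I(f).
\]
Here we substituted $u=R(y)$, and then $y=j\,\Omega(s)$ in the $j$th term.
\end{proof}

\subsection{Assumptions and the Problem}
The following premises are used in \cite{SK}, in part implicitly. Agreement requires only the first.

\begin{assumption}\label{as:regular}
The closed loop has a locally absolutely continuous solution on $[0,t_*)$, along which $r_i>0$, $|\delta_i|<\pi/2$, and the denominators in the command do not vanish. The symbol $\sign0$ may take any value in $[-1,1]$, subject to $\sign(\xi_j-\xi_i)=-\sign(\xi_i-\xi_j)$. In particular, Filippov solutions are allowed.
\end{assumption}

\begin{assumption}\label{as:capture}
The time $T_s$ is feasible, meaning $T_s<t_*$. If $t_*<\infty$, the solution ends because $\min_i\tgoi\to0$. If $t_*=\infty$, then $w=0$ from some finite time on, which is the role of the observer in \cite{SK}. The fixed-network law uses $\sign0=0$ when agreement holds and $w=0$.
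\end{assumption}

All times below lie in $[0,t_*)$, and differential relations hold almost everywhere.

\begin{lemma}\label{lem:capture}
Under Assumptions~\ref{as:regular} and~\ref{as:capture}, suppose that agreement holds on $[T_s,t_*)$, and that $U=0$ at almost every time in this interval at which $w=0$. Then capture is simultaneous: $t_*<\infty$ and every $r_i$ tends to zero as $t\uparrow t_*$.
\end{lemma}

\begin{proof}
If $t_*=\infty$, the positive quantity $\tgoi$ would eventually decrease at unit rate forever. So $t_*<\infty$, and the common time-to-go tends to zero. Both \eqref{eq:mobile} and \eqref{eq:stationary} give $r_i\le(v_i+\vT)\tgoi$.
\end{proof}

\begin{problem}
Show that the consensus inputs of \cite{SK}, corrected as in Section~\ref{sec:intro}, bring \eqref{eq:int} to agreement by time $T_s$ from any initial state, and keep it there.
\end{problem}

\section{Consensus when Interceptors Communicate over a Fixed Network}\label{sec:fixed}
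Let $c\in(0,1]$, $\epsilon\ge0$ and $B=\min_iB_i>0$. The input is
\begin{equation}\label{eq:node}
U_i=\big[B_i\psi(|\zeta_i|)+\epsilon\big]\sign\zeta_i,\qquad
\zeta_i=\sum_{j\in\mathcal N_i}(\xi_j-\xi_i),\qquad
\psi(s)=\frac1c\,s^{1-c}e^{s^c}.
\end{equation}
The substitution $u=s^c$ shows that $I(\psi)=1$.

\subsection{The Case of a Mobile Target}
\begin{theorem}\label{thm:fixed}
Consider the command \eqref{eq:mobile} with input \eqref{eq:node} on a fixed connected graph. Suppose that Assumption~\ref{as:regular} holds and $\max_i|w_i|\le\epsilon$. Then agreement holds for all
\[
t\ge\frac{\min\{H_n,\;n^{c/2}\}}{B\lambda_2}.
\]
In particular, if $B_i\ge n^{2-d}/(\lambda_2T_s)$ with $1\le d\le2-c/2$, agreement holds from $T_s$ on. For these gains, capture is simultaneous if Assumption~\ref{as:capture} also holds.
\end{theorem}

\begin{proof}
Let $V=\frac12\lambda_2\,\xi^\top\mathcal L\xi$ and $z_i=|\zeta_i|$. Since $\zeta=-\mathcal L\xi$, \eqref{eq:gap} and \eqref{eq:int} give
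\[
2V\le\sum_iz_i^2,\qquad
\dot V=-\lambda_2\sum_i\zeta_i(U_i+w_i)\le-B\lambda_2\sum_iz_i\psi(z_i).
\]
Lemma~\ref{lem:sort} yields the bound $H_n/(B\lambda_2)$. As $H_n\le n$, this already settles $d=1$.

For the other bound, put $Z=\|z\|_2$. The function $u\exp(u^{c/2})=\sum_{j\ge0}u^{1+jc/2}/j!$ is convex on $[0,\infty)$. If $Z>0$, then $z_i\le Z$ and Jensen's inequality at the points $z_i^2$ give
\[
\sum_iz_i\psi(z_i)\ge\frac{1}{cZ^{c}}\sum_iz_i^2e^{z_i^c}\ge Zf(Z),
\qquad\text{where } f(s)=\frac1c\,s^{1-c}\exp(n^{-c/2}s^c).
\]
Since $I(f)=n^{c/2}$, Lemma~\ref{lem:sort} applied to the single number $Z$ yields the bound $n^{c/2}/(B\lambda_2)$. For the stated gains this is at most $n^{c/2+d-2}T_s\le T_s$.

Under Assumption~\ref{as:capture}, $U=0$ when agreement holds and $w=0$, so Lemma~\ref{lem:capture} applies.
\end{proof}

\begin{corollary}
For a constant speed target, with $\aT=\hat a_{\mathrm T_i}=0$, Theorem~\ref{thm:fixed} applies with $\epsilon=0$.
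\end{corollary}
\begin{proof}
By \eqref{eq:int}, $w=0$.
\end{proof}

\subsection{The Case of a Stationary Target}
\begin{theorem}
For a stationary target, Theorem~\ref{thm:fixed} holds with \eqref{eq:stationary} in place of \eqref{eq:mobile} and with $\epsilon=0$.
\end{theorem}
\begin{proof}
Here $\dot\xi_i=U_i$, and the same proof applies with $w=0$.
\end{proof}

\section{Consensus when Interceptors Communicate over Switching Networks}\label{sec:switching}
A measurable signal now selects the active graph from a finite family of connected graphs. No dwell time is assumed. Let $\lam$ be the smallest value of $\lambda_2$ in the family, and let $\underline E$ and $\overline E$ be the smallest and largest numbers of edges. With $\mu\ge0$ and constant gains satisfying $P=\min_iP_i>0$, the input is
\begin{equation}\label{eq:edge}
U_i=P_i\sum_{j\in\mathcal N_i(t)}\big[g(|\xi_j-\xi_i|)+\mu\big]\sign(\xi_j-\xi_i),\qquad
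g(s)=(\mathscr Ms^{\mathfrak m}+\mathscr Ns^{\mathfrak n})^k,
\end{equation}
where $\mathscr M,\mathscr N,\mathfrak m,\mathfrak n,k>0$ and $k\mathfrak m<1<k\mathfrak n$.

Put $\alpha=(1-k\mathfrak m)/(\mathfrak n-\mathfrak m)$, so that $0<\alpha<k$. The substitution $u=(\mathscr N/\mathscr M)s^{\mathfrak n-\mathfrak m}$ reduces $I(g)$ to Euler's beta integral $\int_0^\infty u^{\alpha-1}(1+u)^{-k}du$, and gives
\[
I(g)=\frac{\Gamma(\alpha)\Gamma(k-\alpha)}{\mathscr M^k\,\Gamma(k)\,(\mathfrak n-\mathfrak m)}\Big(\frac{\mathscr M}{\mathscr N}\Big)^{\alpha}.
\]
This constant, found in \cite{A18}, is the one in the gain condition of \cite[Theorem~5]{SK}.

\subsection{The Case of a Mobile Target}
\begin{theorem}\label{thm:switching}
Consider the command \eqref{eq:mobile} with input \eqref{eq:edge}, under arbitrary switching among connected graphs. Suppose that Assumption~\ref{as:regular} holds and $\|w\|_2\le\mu P\sqrt{\lam}$. Then agreement holds for all
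\[
t\ge\frac{H_{\overline E}\,I(g)}{P\lam}.
\]
In particular, if $P_i\ge\underline E\,I(g)/(\lam T_s)$, agreement holds from $T_s$ on. For these gains, capture is simultaneous if Assumption~\ref{as:capture} also holds.
\end{theorem}

\begin{proof}
Put $p_i=P/P_i\le1$. Let $\bar\xi=\sum_ip_i\xi_i/\sum_ip_i$ and $x_i=\xi_i-\bar\xi$, and define
\[
V=\frac{\lam}{2}\sum_ip_ix_i^2=\frac{\lam}{2}\min_b\sum_ip_i(\xi_i-b)^2 .
\]
For each active edge $e=\{i,j\}$, let $z_e=|\xi_i-\xi_j|$. By \eqref{eq:gap}, $2V\le\sum_ez_e^2$. Since $\sum_ip_ix_i=0$, we have $\dot V=\lam\sum_ip_ix_i(U_i+w_i)$. Pairing the two ends of each edge, and using the Cauchy--Schwarz inequality, we find
\[
\sum_ip_ix_iU_i=-P\sum_ez_e\,[g(z_e)+\mu],\qquad
\sum_ip_ix_iw_i\le\sqrt{2V/\lam}\;\|w\|_2\le\mu P\sum_ez_e .
\]
Thus $\dot V\le-P\lam\sum_ez_eg(z_e)$. Pad the list of the $z_e$ with zeros to length $\overline E$. Lemma~\ref{lem:sort} gives the first assertion.

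For the second, split the sum $H_{n(n-1)/2}$ into consecutive blocks of lengths $1,2,\dots,n-1$. The terms in the block of length $j$ are at most $1/j$, so
\[
H_{\overline E}\le H_{n(n-1)/2}\le n-1\le\underline E .
\]

Finally, after agreement the $\dot\xi_i$ are equal. Where also $w=0$, the $U_i$ are therefore equal, and they vanish because $\sum_ip_iU_i=0$. So Lemma~\ref{lem:capture} applies.
\end{proof}

\begin{corollary}
For a constant speed target, with $\aT=\hat a_{\mathrm T_i}=0$, Theorem~\ref{thm:switching} applies with $\mu=0$. After agreement, each interceptor follows a deviated pursuit course with constant $\delta_i$.
\end{corollary}
\begin{proof}
Here $w=0$. After agreement $U=0$, so $\dot\delta_i=a_i/v_i-\dot\theta_i=0$ by \eqref{eq:mobile}.
\end{proof}

\subsection{The Case of a Stationary Target}
\begin{theorem}
For a stationary target, Theorem~\ref{thm:switching} holds with \eqref{eq:stationary} in place of \eqref{eq:mobile} and with $\mu=0$.
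\end{theorem}
\begin{proof}
Again $\dot\xi_i=U_i$, and the same proof applies with $w=0$.
\end{proof}

\section{Examples and Comparisons}\label{sec:examples}

\subsection{Why the Printed Statements Need Correction}
Take two agents with equal gains, joined by an edge. Then $\lambda_2=2$. Let $\eta=\xi_1-\xi_2$.

\emph{Signs.} Let $w=0$. The input printed in \cite[Theorem~1]{SK} depends only on $|\zeta_i|$. Since $|\zeta_1|=|\zeta_2|$, it leaves $\eta$ constant. The input printed in \cite[Theorem~5]{SK} is the negative of \eqref{eq:edge}, and increases $|\eta|$.

\emph{The exponent.} With $w=0$, $\epsilon=0$ and $B=2^{2-d}/(2T_s)$, the law \eqref{eq:node} gives $\frac{d}{dt}|\eta|=-2B\psi(|\eta|)$. Agreement then takes exactly the time
\[
2^{d-2}\,T_s\big(1-e^{-|\eta(0)|^c}\big).
\]
For $d>2$ and large $|\eta(0)|$ this exceeds $T_s$, and by monotone convergence the same is true for small $\epsilon>0$.

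The proof in \cite{SK} assumes the inequality $\Omega(\|z\|_2/n)\le n^{-d}\sum_i\Omega(z_i)$ for $\Omega(s)=s\psi(s)$. For any $n\ge2$, taking $z=(s,0,\dots,0)$ and letting $s\downarrow0$ forces $d\le2-c$. Theorem~\ref{thm:fixed} therefore includes every exponent for which that inequality holds.

\emph{Disturbance bounds.} Let $c<1$. Take equal speeds, equal ranges $r$, angles $\delta_1=-\delta_2=\pi/3$ and $\varphi_1=-\varphi_2=\pi/6$, and a common continuous estimation error $\Xi\ne0$. This configuration is nonsingular, with $\eta=0$, $w_1=-w_2$ and $|w_i|=2W$, where $W=r|\Xi|/\Delta$. At $\eta=0$ the two laws give $|U_1-U_2|\le2\epsilon$ and $|U_1-U_2|\le2\mu P$, respectively. Holding agreement thus requires
\[
\epsilon\ge2W,\qquad\text{respectively}\qquad\mu P\ge2W .
\]
These are exactly our hypotheses at this configuration, while \cite{SK} asks only for $\epsilon>W$ and $\mu P>W/\sqrt2$.

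If $\epsilon$ or $\mu P$ is fixed below $2W$, then $\eta$ leaves zero at once. It cannot return while the state remains near this configuration, and meanwhile $|U_i|\le\frac12\sup|w_1-w_2|$. The disagreement therefore lasts for a time independent of the gain, which exceeds $T_s$ when $T_s$ is small.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}
For switching networks, Lemma~\ref{lem:sort} takes the place of the convexity verification, the Jensen-type inequality and the predefined-time stability theorem used in \cite{SK,A19,A20}. It does the same for a fixed network with $d=1$.

The new proof also closes two gaps. First, with $E$ active edges, Jensen's inequality produces a lower bound containing $g(\|z\|_1/E)$. This remains a lower bound when $E$ is replaced by $\overline E$, but \cite{SK} and \cite[Theorem~6]{A19} replace it by $\underline E$. The general theorem \cite[Theorem~3]{A20} avoids this step and gives the factor $\overline E^{\,2}/\underline E$ for this $g$. Our factor $H_{\overline E}$ shows that $\underline E$ does suffice. Second, those proofs attach the agents' gains to edges, which describes \eqref{eq:edge} only when the gains are equal. The weights $p_i$ remove this restriction.

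Most of the ingredients are known. Our Lyapunov functions are, up to constants, the squares of those in \cite{SK,A19,A20}, with centering and weights added in the switching case. Weighting by reciprocal gains is standard in weighted-average consensus \cite{OM}. Bounding a settling time by separation of variables is classical; see \cite{LLC}. Wang and Xiao \cite{WX} estimate a dissipation by a single one of its terms, and $j\,\Omega(z_j)\le D$ is Markov's inequality for counting measure. The step we have not found in earlier work is to use this inequality for all $j$ at once inside the settling-time integral, which can then be evaluated exactly.

\section{Concluding Remarks}\label{sec:conclusion}
We derived the corrected predefined-time theorems of \cite{SK} from the spectral gap and one sorting lemma. The results concern solutions along which the commands remain nonsingular and are applied without saturation. Like \cite{SK}, we assume these properties rather than prove them. For a fixed network, exponents $2-c/2<d\le2$ lie beyond the original argument. Theorem~\ref{thm:fixed} covers them when $H_n\le n^{2-d}$, and we leave the remaining cases undecided.

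\end{document}
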